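\documentclass[preprint, 12pt]{elsarticle}

\usepackage{amssymb, amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prp}{Proposition}
\newproof{pf}{Proof}

\DeclareMathOperator{\cnf}{\mathsf{CNF}}
\DeclareMathOperator{\cost}{cost}

\journal{}

\begin{document}

\begin{frontmatter}

\title{On the Number of Prime Implicants of 2-$\cnf$s, 3-$\cnf$s and $k$-$\cnf$s}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the largest number $m(n,k)$ of prime implicants of an $n$-variable $k$-$\cnf$. We determine $m(n,2)$ exactly, show that $6^{\lfloor n/3\rfloor} \le m(n,3) \le 1.89^n$, and prove that $m(n,k) = 3^n e^{-\Theta(n/k+\log n)}$ for $2 \le k \le n$. The last result closes the gap of a factor $\log k$ between the known bounds on the savings in the exponent.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The {\it prime implicants} of a Boolean function are the inclusion-maximal subcubes on which it equals 1. Chandra and Markowsky \cite{chand} proved that a function of $n$ variables has $O(3^n/\sqrt n)$ of them and can have $\Omega(3^n/n)$. Here we ask how many there can be when the function is a $k$-$\cnf$, that is, a conjunction of clauses with at most $k$ literals each. We denote the maximum by $m(n,k)$.

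This quantity was introduced by Talebanfard \cite{tal}. He proved that $m(n,2) \le (1+o(1))3^{n/3}$, gave an example due to Scheder with $3^{n/3}$ prime implicants for $n$ divisible by 3, and asked for comparable bounds when $k \ge 3$. For large $k$ he also showed that $m(n,k) \ge 3^{(1-O(\log k/k))n}$. Moss\'e, Sha and Tan \cite{mst} later proved that $m(n,k) \le n\cdot 3^{(1-\Omega(1/k))n}$, which left a factor $\log k$ between the two savings.

Before stating our results we fix some terminology. A {\it restriction} $\rho$ gives each variable a value in $\{0,1,*\}$, and so makes each literal {\it true}, {\it false} or {\it free}. It is an {\it implicant} of $F$ if all its completions satisfy $F$. An implicant is {\it prime} if freeing any one of its fixed variables destroys this property. We write $N_\rho$ for the set of literals that are not true under $\rho$; this set determines $\rho$. Clauses are treated as sets of literals, and tautological clauses are always discarded. The following description is standard.

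\begin{prp}\label{basic}
A restriction $\rho$ is an implicant of a $\cnf$ $F$ if and only if $N_\rho$ contains no clause of $F$. An implicant $\rho$ is prime if and only if every true literal $v$ has a {\em critical clause}, that is, a clause $C$ of $F$ with $C \setminus N_\rho = \{v\}$.
\end{prp}

\begin{pf}
A non-tautological clause with no true literal is falsified by some completion of $\rho$. This gives the first statement. The second follows because freeing the variable of $v$ adds just $v$ to $N_\rho$. \qed
\end{pf}

Prime implicants with no free variable are called {\it isolated} satisfying assignments. Their number was bounded by Paturi, Pudl\'ak and Zane.

\begin{lm}[\cite{ppz}]\label{ppzl}
The number of isolated satisfying assignments of an $n$-variable $k$-$\cnf$ does not exceed $2^{(1-1/k)n}$.
\end{lm}

Our first result replaces the main theorem of \cite{tal} by an exact formula.

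\begin{thm}\label{two}
For $n \ge 2$ we have $m(n,2) = \mu(n)$, where
$$\mu(n) = \begin{cases} 3^{n/3} & \text{if } n \equiv 0 \pmod 3,\\ 4\cdot 3^{(n-4)/3} & \text{if } n \equiv 1 \pmod 3,\\ 2\cdot 3^{(n-2)/3} & \text{if } n \equiv 2 \pmod 3.\end{cases}$$
If $3$ divides $n$, a 2-$\cnf$ attains the maximum if and only if, after negating some variables, it is equivalent to a conjunction of $n/3$ formulas on disjoint triples, each of the form $(x \vee y)\wedge(y \vee z)\wedge(x \vee z)$ or $(x \vee y)\wedge(\overline y \vee z)$.
\end{thm}

For $k=3$ we place the base of the exponential between $6^{1/3} > 1.817$ and $1.89$. We know of no earlier upper bound with base below 2.

\begin{thm}\label{three}
For every $n \ge 1$ we have $6^{\lfloor n/3\rfloor} \le m(n,3) \le 1.89^n$.
\end{thm}

For general $k$ we remove the factor $\log k$ from the lower bound and give an explicit upper bound.

\begin{thm}\label{all}
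There is an absolute constant $c>0$ such that for all $n \ge k \ge 2$,
$$\frac{c\,3^n}{n}\, e^{-74n/k} \;\le\; m(n,k) \;\le\; \left(2^{1-1/k} + e^{-\pi^2/(3k+6)}\right)^n .$$
In particular $m(n,k) = 3^n e^{-\Theta(n/k+\log n)}$, with absolute implied constants.
\end{thm}

Thus $m(n,k) = 3^{(1-\Theta(1/k))n}$ whenever $n \ge k\log_2 k$. The base of the upper bound is $3-(2\ln 2+\pi^2/3+o(1))/k$ as $k \to \infty$.

The proofs build on several earlier ideas. The use of the Moon--Moser theorem for $k=2$ comes from \cite{tal}, and a reduction of the quadratic case to monotone dualization appears in \cite{ekin}. The satisfying assignments of a 2-$\cnf$ with no constant or equivalent variables form a median graph (see \cite{bccv}). In that special case Lemma \ref{quot} below is the known correspondence between maximal cubes and maximal families of pairwise crossing hyperplanes (see \cite{bdh}).

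The upper bounds for $k \ge 3$ use critical clauses and a random order, as in \cite{ppz, mst}, but we order literals instead of variables. Following inferences beyond one critical clause with the help of a correlation inequality goes back to \cite{ppsz}. Tilting the random order in the analysis, at the price of a Kullback--Leibler divergence, is an idea used by Scheder \cite{sch}.

The closest relative of our lower bound is due to Lecomte and Ramakrishnan \cite{lr}, who removed a similar logarithmic factor for depth-3 circuits computing Majority by using random $\cnf$s that test the Hamming weight. Their tests are modular and not monotone. We need monotone ones, and we obtain them by estimating the size of a set from the largest of many random labels, in the spirit of probabilistic counting \cite{fm}.

\section{Proof of Theorem \ref{two}}

We rely on the following classical result.

\begin{thm}[Moon, Moser \cite{mm}]\label{mm}
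For $n \ge 2$, the largest number of maximal independent sets in an $n$-vertex graph is $\mu(n)$. If $3$ divides $n$, the only extremal graph is a disjoint union of triangles.
\end{thm}

For the lower bound, take an extremal graph and write a clause $x \vee y$ for each edge $xy$. The prime implicants of this formula correspond to the minimal vertex covers, so there are $\mu(n)$ of them.

For the upper bound, let $F$ be a satisfiable 2-$\cnf$. A variable that is constant on the satisfying assignments can be substituted away without changing the number of prime implicants. So we assume that $F$ has at most $n$ variables and implies no literal.

Two literals are {\it equivalent} if they agree on every satisfying assignment. A literal is {\it tied} if it is equivalent to another literal, necessarily on another variable, and {\it loose} otherwise. The negation of a tied literal is tied. No implicant leaves a tied literal free, since flipping its variable alone would break the equivalence.

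Let $\Gamma$ be the graph on the literals in which distinct $a$ and $b$ are adjacent when $F$ implies $a \vee b$, except that a loose literal is not adjacent to its negation.

\begin{lm}\label{gamma}
The map $\rho \mapsto N_\rho$ is a bijection from the prime implicants of $F$ to the maximal independent sets of $\Gamma$.
\end{lm}

\begin{pf}
An implicant has a true literal in each non-tautological clause implied by $F$, and it fixes all tied literals. Conversely, every clause of $F$ is an edge of $\Gamma$. Hence $\rho$ is an implicant if and only if $N_\rho$ is independent, and it is prime if and only if $N_\rho$ is a maximal independent set.

It remains to show that every maximal independent set $N$ has the form $N_\rho$, that is, that $N$ meets every pair $\{a,\overline a\}$. If it misses such a pair, then $a$ has a neighbour $b \in N$ and $\overline a$ has a neighbour $b' \in N$. So $F$ implies $b \vee b'$, and $b \ne b'$ because $F$ implies no literal. Since $b$ and $b'$ are not adjacent, $b$ is loose and $b' = \overline b$. But now $F$ implies $a \vee b$ and $\overline a \vee \overline b$. Thus $b \in N$ is equivalent to $\overline a \notin N$, contradicting that $b$ is loose. \qed
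\end{pf}

The graph $\Gamma$ has too many vertices for our purpose, so we contract it. Partition the literals into {\it parts}: the equivalence classes of tied literals, and the pairs $\{a,\overline a\}$ of loose literals. No part contains an edge of $\Gamma$. Let $G$ be the graph whose vertices are the parts, two of them being adjacent if $\Gamma$ has an edge between them. Every part has at least two elements, so $G$ has at most $n$ vertices.

\begin{lm}\label{quot}
Let $I(N)$ be the set of parts contained in $N$. Then $N \mapsto I(N)$ is a bijection from the maximal independent sets of $\Gamma$ to those of $G$.
\end{lm}

\begin{pf}
Let $N$ and $N'$ be maximal independent sets of $\Gamma$. We claim that $I(N) \subseteq I(N')$ implies $N=N'$. Equivalent tied literals have the same neighbours, so $N$ contains all or none of each tied class. Suppose that $a \in N \setminus N'$. The part of $a$ is not in $I(N')$, and hence not in $I(N)$. Therefore $a$ is loose and $\overline a \notin N$. By maximality $\overline a$ has a neighbour $b \in N$. Here $b \ne a$, and $F$ implies $a \rightarrow b$. Lemma \ref{gamma} gives $\overline a \in N'$, so $b \in N\setminus N'$. Repeating this step produces a cycle of implications through at least two distinct loose literals. They are then equivalent, which is impossible. So $N \subseteq N'$, and the claim follows by maximality.

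Each $I(N)$ is independent in $G$. Conversely, the union of an independent set of $G$ is independent in $\Gamma$, so every independent set of $G$ lies in some $I(N')$. It follows that every maximal independent set of $G$ has the form $I(N')$. The claim shows that every $I(N)$ is maximal and that the map is injective. \qed
\end{pf}

Since $\mu$ is strictly increasing, the two lemmas and Theorem \ref{mm} give $m(n,2) \le \mu(n)$.

Suppose now that $3$ divides $n$ and that equality holds. Then $G$ consists of $n/3$ disjoint triangles, and no variable was substituted away. If $a$ were tied, the classes of $a$ and $\overline a$ would be adjacent vertices of $G$, and every maximal independent set would contain one of them. This cannot happen in a union of triangles. So the vertices of $G$ are the variables, and two of them are adjacent when $F$ implies a clause on them. That clause is unique, since two clauses on the same pair of variables imply a literal or an equivalence.

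Hence $F$ is equivalent to a formula with three clauses on each triangle. If no variable of a triangle occurs with both signs, we get the first form in the theorem. Otherwise, after negating variables, two of the clauses are $x \vee y$ and $\overline y \vee z$. The third must be their consequence $x \vee z$, and we get the second form. Conversely, each of the two forms has three prime implicants. \qed

\section{Proof of Theorem \ref{three}}

The formula $(x \vee y \vee z)\wedge(\overline x \vee \overline y \vee \overline z)$ has six prime implicants, each of which sets one variable to 1 and another to 0. Numbers of prime implicants multiply under conjunction on disjoint sets of variables, and the lower bound follows.

For the upper bound we describe a random process that finds each prime implicant with a large probability. It applies to any $\cnf$ $F$ and will be used again in the next section.

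The process maintains a set $D$ of {\it deleted} literals. A literal $\ell$ is {\it forced} if some clause $C$ containing $\ell$ satisfies $C \setminus \{\ell\} \subseteq D$. It is {\it active} if it is neither deleted nor forced. To {\it propagate} is to add the negations of forced literals to $D$ until nothing changes. We start with $D = \emptyset$ and propagate. Then, in continuous time $t$, each active literal $\ell$ is deleted at a rate $r_\ell = r_\ell(t,D)$, and we propagate after each deletion. The process stops when no literal is active. We assume that the rates are continuous in $t$ and lie between two positive constants.

Let $\rho$ be a prime implicant. Choose constants $s_\ell > 0$ for $\ell \in N_\rho$, and put $s_\ell=0$ for the true literals. The {\it guided process} is the same process run with the rates $s_\ell$. We realize it by independent exponential variables $X_\ell$ of rate $s_\ell$, for $\ell \in N_\rho$, deleting $\ell$ at time $X_\ell$ if it is still active.

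If $D \subseteq N_\rho$, then every forced literal is true by Proposition \ref{basic}, so its negation lies in $N_\rho$. Hence the guided process always has $D \subseteq N_\rho$ and forces only true literals. In particular each $\ell \in N_\rho$ is deleted by time $X_\ell$, and a free literal is deleted exactly at that time. Once $D = N_\rho$, all true literals are forced by their critical clauses and the process stops. Put $\psi(s,r) = s\ln(s/r)-s+r \ge 0$, with $\psi(0,r)=r$, and define
$$\cost(\rho) = \mathbb E \int_0^\infty \sum_{\ell \text{ active}} \psi(s_\ell, r_\ell)\, dt ,$$
where the expectation is over the guided process.

\begin{lm}\label{kraft}
Fix the rates $r$, and let the rates $s$ depend on $\rho$ in any way. Then for every $K$, at most $e^K$ prime implicants have cost at most $K$.
\end{lm}

\begin{pf}
A run is specified by the literals $\ell_1,\ldots,\ell_j$ that are chosen for deletion and by the times at which they are chosen. Its density in the original process is
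$$\prod_{i=1}^j r_{\ell_i}\cdot \exp\Big(-\int_0^\infty \sum_{\ell \text{ active}} r_\ell\, dt\Big),$$
where $r_{\ell_i}$ is evaluated just before the $i$th deletion. Its density in the guided process is the same expression with $s$ in place of $r$. Let $L$ be the first density divided by the second, as a function of the guided run. Then
$$-\ln L = \sum_{i=1}^j \ln\frac{s_{\ell_i}}{r_{\ell_i}} + \int_0^\infty \sum_{\ell \text{ active}} (r_\ell-s_\ell)\, dt .$$
An active literal $\ell$ is chosen at rate $s_\ell$, so the first sum has the same expectation as $\int_0^\infty \sum_{\ell \text{ active}} s_\ell\ln(s_\ell/r_\ell)\,dt$. Thus $\mathbb E \ln L = -\cost(\rho)$.

Every guided run ends with $D=N_\rho$. So the original process ends with $D = N_\rho$ with probability at least $\mathbb E L$, which is at least $e^{-\cost(\rho)}$ by Jensen's inequality. These events are disjoint for distinct $\rho$. \qed
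\end{pf}

Now let $F$ be a 3-$\cnf$. Since $m(1,3)=1$ and $m(2,3)=2$, we may assume that $n \ge 3$. We take all rates $r_\ell$ equal to 1. As $e^{0.636}<1.89$, the theorem follows from Lemma \ref{kraft} and the next lemma.

\begin{lm}\label{charge}
For every prime implicant $\rho$ of $F$ there are rates $s$ for which $\cost(\rho) \le 0.636\,n$.
\end{lm}

\begin{pf}
For each true literal $v$, choose a critical clause $C_v$ and a two-element set $P_v \subseteq N_\rho \setminus \{\overline v\}$ that contains $C_v \setminus \{v\}$. This is possible because each of the other $n-1$ variables has a literal in $N_\rho$. For $\ell \in N_\rho$ let $d_\ell$ be the number of true literals $v$ with $\ell \in P_v$. Set
$$s_\ell = \begin{cases} 5/2 & \text{if $\ell$ is free or } d_\ell \ge 2,\\ 3/2 & \text{if $\ell$ is false and } d_\ell = 1,\\ 1 & \text{if $\ell$ is false and } d_\ell = 0.\end{cases}$$

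We first bound the time for which each literal is active. Put $S_\ell = X_\ell$ if $\ell$ is free. For a false literal $\overline v$ with $P_v = \{a,b\}$, put
$$S_{\overline v} = \min\{X_{\overline v}, \max\{X_a,X_b\}\}.$$
When $a$ and $b$ are deleted, $v$ is forced and propagation deletes $\overline v$. So every $\ell \in N_\rho$ is deleted by time $S_\ell$, and consequently $v$ is forced by time $\max\{S_a,S_b\}$.

Let $Q_\ell(t) = \Pr[S_\ell>t]$ and $y(t) = e^{-5t/2}$, and define
$$\sigma_\ell = \int_0^\infty Q_\ell\,dt, \qquad \phi_\ell = \int_0^\infty \Big(Q_\ell + \tfrac12 Q_\ell^2 - 2yQ_\ell + y^2\Big)dt .$$
The $S_\ell$ are increasing functions of the independent variables $X_\ell$. Harris's inequality \cite{harris} says that increasing events in a product space are positively correlated, so
$$\Pr[\max\{S_a,S_b\}>t] \le Q_a+Q_b-Q_aQ_b .$$
Adding $\frac12(Q_a+Q_b-2y)^2$ to the right side and integrating, we find that $v$ is active for an expected time of at most $\phi_a+\phi_b$. Since $\psi(0,1)=1$, we get
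\begin{equation}\label{sum}
\cost(\rho) \le \sum_{\ell \in N_\rho} \big(\psi(s_\ell,1)\,\sigma_\ell + d_\ell\,\phi_\ell\big).
\end{equation}

Next we distribute this sum among the variables. Let $\beta_\ell = 0.3$ if $s_\ell = 5/2$, and $\beta_\ell = 0.253$ otherwise. Charge each $\ell \in N_\rho$ the amount
$$\psi(s_\ell,1)\,\sigma_\ell + d_\ell(\phi_\ell-\beta_\ell),$$
and charge each false literal $\overline v$ an additional $\sum_{a \in P_v}\beta_a$. The additional charges sum to $\sum_\ell d_\ell \beta_\ell$, so the total charge equals the right side of (\ref{sum}). It suffices to show that the literals of each variable receive at most $0.636$. We use
$$\psi(1,1)=0, \qquad \psi(3/2,1)<0.1082, \qquad \psi(5/2,1)<0.7908 .$$

A free literal has $Q_\ell = y$, so $\sigma_\ell = 0.4$ and $\phi_\ell = 0.3 = \beta_\ell$. A free variable therefore receives at most $2\cdot 0.4\cdot 0.7908 < 0.633$.

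A fixed variable receives the charge of its false literal $\ell = \overline v$. If $d_\ell=0$, this is at most $0.6$. Otherwise let $P_v=\{a,b\}$. Each of $s_\ell$, $s_a$ and $s_b$ is $3/2$ or $5/2$. The literals $\ell,a,b$ are distinct, so
$$Q_\ell(t) = e^{-(s_\ell+s_a)t}+e^{-(s_\ell+s_b)t}-e^{-(s_\ell+s_a+s_b)t}.$$
This leaves six cases. The last three columns of the table are upper bounds.
$$\begin{array}{cc|ccc}
s_\ell & s_a,\ s_b & \sigma_\ell & \phi_\ell & \text{charge}\\ \hline
3/2 & 5/2,\ 5/2 & 0.3462 & 0.2510 & 0.6355\\
3/2 & 5/2,\ 3/2 & 0.4016 & 0.2915 & 0.6350\\
3/2 & 3/2,\ 3/2 & 0.4445 & 0.3252 & 0.6263\\
5/2 & 5/2,\ 5/2 & 0.2667 & 0.2067 & 0.6244\\
5/2 & 5/2,\ 3/2 & 0.2962 & 0.2239 & 0.6351\\
5/2 & 3/2,\ 3/2 & 0.3182 & 0.2378 & 0.6333
\end{array}$$
In the first three rows $d_\ell=1$. In the last three $d_\ell \ge 2$ and $\phi_\ell<\beta_\ell$, so the charge is largest when $d_\ell=2$. The entries come from $\int_0^\infty e^{-\lambda t}dt = 1/\lambda$. For instance, in the second row $\int y^2 = \frac15$ and
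\begin{gather*}
\sigma_\ell = \tfrac14+\tfrac13-\tfrac2{11}, \qquad \textstyle\int yQ_\ell = \tfrac2{13}+\tfrac2{11}-\tfrac18,\\
\textstyle\int Q_\ell^2 = \tfrac18+\tfrac16+\tfrac1{11}+\tfrac27-\tfrac4{19}-\tfrac4{17}.
\end{gather*}
Every charge is below $0.636$, as required. \qed
\end{pf}

\section{Proof of Theorem \ref{all}}

We begin with the lower bound. The first step is a monotone estimate of the size of a set that always has a small witness and is exact with reasonable probability.

\begin{lm}\label{est}
Let $0 \le s \le M$ be integers and let $B$ be a set with $|B| \le M$. There is a random integer-valued function $g$ on the subsets of $B$ such that for every $Z \subseteq B$,
\begin{enumerate}
\item $g(Z) = \max\{g(S) : S \subseteq Z,\ |S| \le s\}$ always holds;
\item $\Pr[g(Z) = |Z|] \ge \frac{s+1}{6(M+1)}$.
\end{enumerate}
\end{lm}

\begin{pf}
If $s=0$, let $g$ be a uniformly random constant from $\{0,\ldots,M\}$. Suppose that $s \ge 1$. Put $g(S) = |S|$ when $|S|<s$. For the sets $S$ of size $s$, choose independent integers $g(S) \ge s$ with $\Pr[g(S) \ge j] = 1/\binom js$ for all $j \ge s$. Extend $g$ to larger sets by the first property.

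The second property is clear if $|Z|<s$. Let $|Z| = j \ge s$ and $K = \binom js$. Each of the $K$ subsets of $Z$ of size $s$ has value $j$ with probability $\frac1K\cdot\frac{s}{j+1}$, and a smaller value with probability $1-\frac1K$. So the probability that one of them has value $j$ and all others have smaller values is
$$\frac{s}{j+1}\Big(1-\frac1K\Big)^{K-1} \ge \frac{s}{e(M+1)} \ge \frac{s+1}{6(M+1)},$$
where $0^0=1$. In this event $g(Z)=j$. \qed
\end{pf}

We combine these estimates along a binary tree. A set is {\it independent} in a family $\mathcal H$ if it contains no member of $\mathcal H$.

\begin{lm}\label{hyp}
Let $n \ge k \ge 2$ and $0 \le z \le n$. There is a random family $\mathcal H$ of subsets of $\{1,\ldots,n\}$, each of size at most $k$, such that every fixed set $Z$ of size $z$ is a maximal independent set of $\mathcal H$ with probability at least $e^{-37n/k}$.
\end{lm}

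\begin{pf}
Let $b = \lceil k/2\rceil$, and let $h$ be the least integer with $2^hb \ge n$. Then $h \ge 1$ and $2^h < 4n/k$. Partition $\{1,\ldots,n\}$ into $2^h$ possibly empty blocks of size at most $b$, and place them at the leaves of a complete binary tree. For a node $u$, let $B_u$ be the union of the blocks below $u$. For each node $u$ of height $j<h$, take independently a function $g_u$ from Lemma \ref{est} with $B = B_u$, $M = 2^jb$ and $s = s_j = \lfloor b/2^{j+1}\rfloor$.

For a leaf $i$, let $U_i$ be the set of siblings of the non-root nodes on the path from $i$ to the root. It has one node of each height $0,\ldots,h-1$. The block $B_i$ and the sets $B_u$ with $u \in U_i$ partition $\{1,\ldots,n\}$. Define
$$W_i(Z) = |Z \cap B_i| + \sum_{u \in U_i} g_u(Z \cap B_u).$$
Let $\mathcal H$ consist of the sets $S$ with $|S| \le k$ and $W_i(S)>z$ for some leaf $i$.

By Lemma \ref{est}, each $W_i$ is monotone, and every $Z$ has a subset $S$ with $W_i(S) = W_i(Z)$ and $|S| \le b+\sum_j s_j \le 2b-1 \le k$. Hence $Z$ is independent if and only if $W_i(Z) \le z$ for all $i$.

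Suppose that $|Z|=z$ and that $g_u(Z \cap B_u) = |Z \cap B_u|$ for all non-root nodes $u$. Then $W_i(Z)=z$ for all $i$, and adding any element of $B_i \setminus Z$ raises $W_i$ to $z+1$. So $Z$ is a maximal independent set. A node of height $j$ meets its condition with probability at least $\frac{s_j+1}{6(2^jb+1)} \ge \frac{1}{24\cdot 4^j}$. Since $\sum_{j\ge0} 2^{-j} = \sum_{j\ge0} j2^{-j} = 2$, all the conditions hold with probability at least
$$\prod_{j=0}^{h-1} (24\cdot4^j)^{-2^{h-j}} \ge 96^{-2^{h+1}} \ge 96^{-8n/k} \ge e^{-37n/k}.$$
This proves the lemma. \qed
\end{pf}

Take two independent families $\mathcal H^+$ and $\mathcal H^-$ from Lemma \ref{hyp} with $z = n-\lfloor n/3\rfloor$, and form the $k$-$\cnf$
$$F = \bigwedge_{S \in \mathcal H^+}\Big(\bigvee_{i \in S}x_i\Big) \wedge \bigwedge_{S \in \mathcal H^-}\Big(\bigvee_{i \in S}\overline x_i\Big).$$
By Stirling's formula, $\Omega(3^n/n)$ restrictions have exactly $\lfloor n/3\rfloor$ ones and $\lfloor n/3\rfloor$ zeros. By Proposition \ref{basic}, such a restriction $\rho$ is a prime implicant of $F$ whenever $\{i : \rho(x_i) \ne 1\}$ and $\{i : \rho(x_i) \ne 0\}$ are maximal independent sets of $\mathcal H^+$ and $\mathcal H^-$, respectively. This has probability at least $e^{-74n/k}$, and the lower bound follows by taking expectations.

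We turn to the upper bound. Write $\alpha = 2^{1-1/k}+e^{-\pi^2/(3k+6)}$.

\begin{lm}\label{level}
Let $F$ be a $k$-$\cnf$ on $n$ variables, with $k \ge 2$, and let $0<q<1$. Put $\tau = 1-q$, $\nu = 2q/\tau$ and
$$E(q) = -q\ln q-\tau\ln\tau+\Big(1-\frac1k\Big)\tau\ln2-\frac{\pi^2q}{3(k+1+\nu)} .$$
Then at most $e^{nE(q)}$ prime implicants of $F$ have exactly $qn$ free variables.
\end{lm}

\begin{pf}
We apply Lemma \ref{kraft}. At time $t$ put $w = e^{-t}$, $p = 1-w$ and $u = \tau(1-p^{k-1})$. Let $r_\ell = A$ if $\overline\ell \notin D$ and $r_\ell = B$ otherwise, where
$$A = \frac{2qw+u}{2qw+2u}, \qquad B = \frac{2qw}{2qw+u}.$$
These rates lie between positive constants because $0 \le u \le kw$. For a prime implicant $\rho$ with $qn$ free variables, take $s_\ell=1$ for all $\ell \in N_\rho$. Then $\Pr[X_\ell \le t]=p$.

At time $t$, the expected contribution of a free variable to the integrand defining the cost is $2w^2\psi(1,A)+2pw\,\psi(1,B)$. Consider a fixed variable with true literal $v$, and choose a critical clause $C$ for $v$. With probability at least $p^{k-1}$ we have $X_\ell \le t$ for all $\ell \in C \setminus\{v\}$, and this event is independent of $X_{\overline v}$. When it occurs $v$ is forced, so neither $v$ nor $\overline v$ is active. If $v$ is not forced, the variable contributes $\psi(1,A)+A$ when $X_{\overline v}>t$, and $B$ otherwise. Its expected contribution is therefore at most $(1-p^{k-1})\big(w(\psi(1,A)+A)+pB\big)$.

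Summing over the variables and using $dt = dp/w$, we obtain
$$\frac{\cost(\rho)}n \le \int_0^1 \Big[(2qw+u)\psi(1,A)+uA+\frac pw\big(2qw\,\psi(1,B)+uB\big)\Big]dp .$$
Since $\psi(1,r) = r-1-\ln r$, our choice of $A$ and $B$ makes the integrand equal to
$$\Phi(p,u) = (2qw+u)\ln\frac{2qw+2u}{2qw+u}+2qp\ln\frac{2qw+u}{2qw}.$$

We compare this with $\Phi(p,\tau)$. Let $\eta(a) = (a+\tau)\ln(a+\tau)-a\ln a-\tau\ln\tau$. Differentiation shows that $\Phi(1-w,\tau)$ is the derivative with respect to $w$ of $w(\eta(qw)+\tau\ln2)+(1-w)\eta(2qw)$. Hence
\begin{equation}\label{entropy}
\int_0^1\Phi(p,\tau)\,dp = -q\ln q-\tau\ln\tau+\tau\ln2 .
\end{equation}

The derivative of the first term of $\Phi$ with respect to $u$ is $\ln R+2/R-1$, where $R = \frac{2qw+2u}{2qw+u} \in [1,2]$. This expression decreases on $[1,2]$, so it is at least $\ln 2$. Lowering $u$ from $\tau$ to $\tau(1-p^{k-1})$ therefore lowers the integral of the first term by at least $(\tau\ln2)/k$.

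The second term is lowered by
$$-2qp\ln\Big(1-\frac{p^{k-1}}{1+\nu w}\Big) \ge -2qp\ln\big(1-p^{k-1+\nu}\big),$$
where we used $1+\nu w \le e^{\nu w} \le p^{-\nu}$. Expanding the logarithm, the integral of the right side is
$$2q\sum_{j\ge1}\frac1{j\,(j(k-1+\nu)+2)} \ge \frac{2q}{k+1+\nu}\cdot\frac{\pi^2}6 .$$
Subtracting the two savings from (\ref{entropy}) gives $\cost(\rho) \le nE(q)$. \qed
\end{pf}

We claim that $E(q) \le \ln\alpha$ for all $0<q<1$. If $q \le 1/3$ then $\nu \le 1$, and concavity of the logarithm gives
$$E(q) \le q\ln\frac{e^{-\pi^2/(3k+6)}}q+\tau\ln\frac{2^{1-1/k}}\tau \le \ln\alpha .$$
If $q \ge 1/3$ then $\nu \ge 1$, so $k+1+\nu \le \frac{(k+2)(2+\nu)}3 = \frac{2(k+2)}{3\tau}$. Thus $E(q)$ is at most
$$\widetilde E(q) = -q\ln q-\tau\ln\tau+\Big(1-\frac1k\Big)\tau\ln2-\frac{\pi^2q\tau}{2k+4},$$
with equality at $q=1/3$. For $k \ge 2$ we have
$$\widetilde E'(1/3) = \frac{\ln2}k-\frac{\pi^2}{6k+12}<0, \qquad \widetilde E''(q) = -\frac1{q\tau}+\frac{\pi^2}{k+2}<0 .$$
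So $\widetilde E$ decreases on $[1/3,1)$, and $E(q) \le E(1/3) \le \ln\alpha$ there as well.

By Lemma \ref{ppzl}, at most $\alpha^n$ prime implicants have no free variable, and at most one has no fixed variable. Summing over the number of free variables gives $m(n,k) \le (n+1)\alpha^n$. Taking $j$ disjoint copies of an extremal formula, we get $m(n,k)^j \le (jn+1)\alpha^{jn}$. Letting $j \to \infty$ yields $m(n,k) \le \alpha^n$.

Finally, let $\Delta = \ln(3^n/m(n,k))$. Our lower bound gives $\Delta = O(n/k+\log n)$. Our upper bound gives $\Delta = \Omega(n/k)$, and the bound $O(3^n/\sqrt n)$ of \cite{chand} gives $\Delta \ge \frac12\ln n-O(1)$. Since $n/k \ge 1$, these combine to $\Delta = \Theta(n/k+\log n)$. \qed

\section{Concluding Remarks}

We determined $m(n,2)$ exactly, and the order of $\ln(3^n/m(n,k))$ for all $2 \le k \le n$. The exact base of the exponential is still unknown for every fixed $k \ge 3$. In particular, we do not know whether $m(n,3) \le 6^{n/3}$. For large $k$, Theorem \ref{all} shows that the base is $3-\Theta(1/k)$, but the constants in its two bounds are far apart.

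\end{document}
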